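# Expander Hopfield networks with arbitrary weights as self-decoding error correcting codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Fiete built pairwise Hopfield networks with exponentially many stable states, each correcting a constant fraction of errors, by designing synapses that enforce the constraints of an expander code. We prove that the synapses need no design. On every sufficiently strong regular expander of fixed degree, and for **every** choice of $\pm1$ weights, the biases alone can be set to give exponentially many stable states with basins of linear radius. Errors may fall on any neurons, and updates may occur in any order. For degree $d$ and nontrivial eigenvalues at most $\lambda$ in absolute value, the rate is at least a constant times $d/\lambda^2$, which is optimal up to a logarithm. On almost all regular bipartite graphs of large degree, a local one-shot rule gives, whatever the signs of the weights, $2^{0.17N}$ such states on $N$ neurons. Their radius, of order $N/\sqrt d$, is optimal for a guarantee that covers all weights.

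## 1 Introduction

A recurrent network serves as a memory when its dynamics pull corrupted states back to stored ones [1]. It serves as a good error-correcting code when the stored states are exponentially numerous and each attracts a Hamming ball of linear radius.

Chaudhuri and Fiete [2] showed that binary neurons with pairwise synapses can meet both demands. Their network reproduces the bit-flip decoder of an expander code [3]. Each check is a module of hidden neurons, with shared inputs, pattern-specific weights and lateral inhibition. Their decoding proof starts with clamped inputs and lets the modules equilibrate between input updates. It is natural to ask how much of this structure is needed.

We show that strongly expanding wiring and adjustable thresholds are enough. An adversary may choose the expander and then all of its weights, making them purely excitatory, purely inhibitory or mixed. One bias per neuron still turns the network into a self-decoding code of positive rate.

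## 2 Results

Let $G$ be a simple graph on a set $V$ of $N$ neurons, with maximum degree at most $d$. A *weight matrix on $G$* is a symmetric matrix $W$ that vanishes off the edges and satisfies $|W_{ij}|\le1$. States lie in $\{\pm1\}^N$; using $\{0,1\}$ instead only changes the biases. At each step, some nonempty set of neurons applies

$$x_i\leftarrow\operatorname{sign}\big((Wx)_i+b_i\big),\tag{1}$$

with ties broken arbitrarily. We allow every schedule that updates each neuron infinitely often, including sequential and synchronous ones. A *round* ends once every neuron has been updated since the previous round.

The *margin* of neuron $i$ is $M_i(x)=x_i((Wx)_i+b_i)$. A state is *$r$-robust* if its margins are positive and every trajectory starting within Hamming distance $r$ reaches it. A family of $2^{\alpha N}$ states has *rate* $\alpha$.

We call $G$ *$(m,\rho)$-sparse* if every set $S$ of at most $m$ vertices spans $e(S)\le\rho|S|$ edges. For a regular graph with $m=\gamma N$ and $\rho\ll d$, this says that most edges at a small set leave it.

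The main text gives the results and the ideas behind them. Formal statements and complete proofs are in the Supplementary Information (SI).

### 2.1 Robust exponential capacity for all weights

The weights cannot all be negligible, so we fix $\nu\in(0,1]$ and require

$$\sum_{i,j}W_{ij}^2\ge\nu dN.\tag{2}$$

Every choice of $\pm1$ weights on a $d$-regular graph satisfies this with $\nu=1$.

There is a constant $c=c(\nu)>0$ with the following property. If $G$ is $(m,\rho)$-sparse, with $1\le\rho\le cd$ and $m\ge2d^2$, then every $W$ satisfying (2) admits biases for which the number of $r$-robust states obeys

$$N_{\rm states}\ge2^{cN/\rho},\qquad r=\frac{m}{4d^2}.\tag{3}$$

The radius is linear in $N$ when $m=\gamma N$ and $d$ is fixed. Recovery takes at most $\log_2N+2$ rounds. For spectral expanders the rate improves to $cd/\lambda^2$, which is an absolute constant on Ramanujan graphs with $\pm1$ weights (Theorem 1 and Corollary 1, SI S5).

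### 2.2 Biases as the syndrome of a code

A neuron with a large margin can only be misled by many wrong neighbors. In a sparse graph, a small set of errors cannot provide such neighbors to most of its own members. Margins of at least $8\rho$ therefore give a basin of linear radius (SI S2).

To obtain many states with large margins, we sample one state and draw biases that hold it in place. If the biases reveal less information than the state contains, they must hold many other states equally well. They play the role of a syndrome that selects a large coset. We show that this works for any matrix whose fourth spectral moment is at most a constant times the square of its second (SI S3).

These margins are a small multiple of $\sqrt d$, while $\rho$ may be much larger. We close the gap by using the biases to silence all but a random fraction $\theta$ of the neurons. Margins then shrink like $\sqrt\theta$, whereas the density of small sets shrinks like $\theta$ (SI S4).

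### 2.3 Self-organization of the biases

Random bipartite graphs need no silencing. One layer takes a random state and the other responds to it. Each neuron then draws a bias under which its present state has a sufficient margin, using only its own state and input.

For almost every $d$-regular bipartite graph of large fixed degree, and every subsequent choice of $\pm1$ weights, this rule gives with high probability

$$N_{\rm states}\ge2^{0.17N},\qquad r=\frac{cN}{\sqrt d},\tag{4}$$

where $c>0$ is absolute (Theorem 2 and Corollary 2, SI S6). The network has no connections within a layer.

### 2.4 Limits on wiring, rate and radius

Theorem 3 (SI S7) gives three converses. Any network with positive rate and linear radius contains a small-set expander on a linear number of neurons. The rates $c/\rho$ and $cd/\lambda^2$ are optimal up to a logarithmic factor. Finally, with unit excitatory weights on a random regular bipartite graph, no biases give more than $O(N^2)$ states of integer radius above $10N/\sqrt d$.

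## 3 Discussion

The closest earlier result is the existence theorem of Chaudhuri and Fiete [2], which followed the subexponential constructions of [4, 5]. Here the same conclusion holds for all weights, without constraint modules, initial clamping or separated timescales. The rate is also higher. With parity checks, input degree $z\ge5$ and check degree $z_C$, their bound is $(z_C-z)/(z_C+z2^{z_C-1})<0.007$ bits per neuron, compared with $0.17$ in (4).

More recently, Lucas and Krotov [6] studied the learning of expander codes by networks with higher-order interactions. Shafiei Kafraj, Krotov and Latham [7] obtained capacity exponential in the number of hidden units, using a much larger visible layer.

For random couplings, states with uniformly positive margins are called gapped states. Their existence thresholds were determined by Dandi, Gamarnik and Zdeborová [8] and by Minzer, Sah and Sawhney [9]. Huang and Sellke [10] used the separation between such states to prove algorithmic hardness. These results need no tuned biases, but they rely on the randomness of the couplings. To our knowledge, robust exponential capacity has not been proved before for adversarial weights.

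Several tools are borrowed. Claim 1 is an expansion argument in the tradition of [3, 11]. Claim 2 is a planting inequality [12], related to Slepian–Wolf binning [13]. Claim 3 uses a covariance bound of Eldan, Koehler and Zeitouni [14]. S4 adapts the almost-regular subgraph method [15] and the container method [16]. Theorem 3(a) follows the partition argument of Bravyi, Poulin and Terhal [17].

Our results require a large, though fixed, degree, and the constant in Theorem 1 is very small. The memories need not be global energy minima. The self-organization rule supplies one memory explicitly, but we give no efficient encoder for the others.

# Supplementary Information

S1 collects standard facts. S2 turns margins into basins, and S3 produces exponentially many states with large margins. S4 studies random subnetworks. S5 combines these steps to prove the main theorem. S6 analyzes the self-organization rule, and S7 proves the converses.

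## S1 Hopfield networks and sparse graphs

Single-neuron updates never increase the energy $E(x)=-\frac12x^TWx-b^Tx$. If $x^S$ is obtained by flipping the set $S$, then

$$E(x^S)-E(x)=2\sum_{i\in S}M_i(x)-2\sum_{i,j\in S}W_{ij}x_ix_j.\tag{5}$$

We use three facts about graphs.

**(G1)** If every subgraph has at most $\rho$ edges per vertex, there is an orientation with out-degrees at most $2\rho$. It is obtained by repeatedly removing a vertex of least degree.

**(G2)** A connected graph with $s$ vertices and minimum degree at least $k\ge2$ has a dominating set of size $t_0\le s(1+\ln(k+1))/(k+1)$ [18, Theorem 1.2.2]. Its components can be merged using at most two extra vertices per merge. Hence any given vertex lies in a connected dominating set of size at most $3t_0$.

**(G3)** In a graph of maximum degree at most $d$, a vertex lies in at most $(ed)^{t-1}$ connected sets of size $t$. This is the standard count of rooted subtrees.

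We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1** ([14, Theorem 1 and Remark 14]). *If $0\preceq J\preceq\zeta I$ with $\zeta<1$, then for every $v$ the measure on $\{\pm1\}^n$ proportional to $\exp(\frac12x^TJx+v^Tx)$ has covariance at most $(1-\zeta)^{-1}I$.*

Adding a multiple of $I$ to $J$ does not change the measure. So for symmetric $J$ with $\|J\|\le\eta\le1/6$, the covariance is at most $(1+3\eta)I$.

## S2 Error-correcting dynamics

**Claim 1.** *Let $G[V']$ be $(m,\rho)$-sparse, with $\rho>0$, and let $b_i<-d$ outside $V'$. Suppose that $x_i=-1$ outside $V'$ and $M_i(x)\ge8\rho$ on $V'$. Then $x$ is $m/(2d)$-robust, and it is $m/2$-robust if $V'=V$. Recovery takes at most $\log_2N+2$ rounds.*

*Proof.* Call a neuron wrong when it disagrees with $x$. An update never makes a neuron outside $V'$ wrong, and all such neurons are correct after one round. An update can leave a neuron of $V'$ wrong only if it has at least $4\rho$ wrong neighbors, since each changes its input by at most 2.

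Let $S_0$ consist of the initially wrong neurons in $V'$, together with the neighbors in $V'$ of initially wrong neurons outside $V'$. In both cases of the claim, $|S_0|\le m/2$.

List the neurons of $V'\setminus S_0$ that are ever wrong, in order of their first wrong time. Each has at least $4\rho$ neighbors in $S_0$ or earlier in the list. In particular, the list is empty if $S_0$ is. Otherwise it has fewer than $|S_0|$ entries: its first $|S_0|$ entries together with $S_0$ would span at least $4\rho|S_0|$ edges on $2|S_0|\le m$ vertices. Thus at most $m$ neurons of $V'$ are ever wrong.

For $t\ge1$, let $U_t\subseteq V'$ contain the neurons that are wrong at the end of round $t$ or at any later time. A neuron of $U_{t+1}\subseteq U_t$ was left wrong by an update after round $t$, so it has at least $4\rho$ neighbors in $U_t$. Therefore

$$4\rho|U_{t+1}|\le2e(U_t)\le2\rho|U_t|.$$

The sets halve in size each round. $\square$

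When $V'=V$, these states also survive thermal noise. Put $r=\lfloor m/2\rfloor$ and assume $1\le r\le N$. By (5), flipping $r$ neurons costs at least $12\rho r$. For single-site Boltzmann dynamics at inverse temperature $\beta_0$, started at $x$, reversibility bounds the probability of being at $y$ by $e^{-\beta_0(E(y)-E(x))}$. The probability of reaching distance $r$ within $T$ steps is thus at most $T(eN/r)^re^{-12\beta_0\rho r}$. For linear $r$, the lifetime is exponential at sufficiently low constant temperature.

## S3 Exponentially many states with large margins

In this section $W$ is any symmetric $n\times n$ matrix with zero diagonal. Let $\mathcal C_\kappa(b)$ be the set of states whose margins are all at least $\kappa$. Define

$$\ell(u)=\ln(1+\tanh u)=u-\ln\cosh u.$$

This function is 2-Lipschitz and satisfies $\ell(u)\ge u-u^2/2$.

### S3.1 Imprinting one state

**Definition 1.** *Fix $\kappa\ge0$ and slopes $\beta_i>0$. Let $\pi$ be the law of independent biases with $\pi(b_i\le u)=(1+\tanh\beta_iu)/2$. To* imprint *a state $x$ is to draw each $b_i$ from this law conditioned on $M_i(x)\ge\kappa$.*

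**Claim 2.** *Draw $X$ from a distribution $\mu$ and imprint it. Put*

$$\Lambda(x)=\sum_i\ell\big(\beta_i(x_i(Wx)_i-\kappa)\big)-\ln\big(2^n\mu(x)\big).\tag{6}$$

*Then $\mathbb E\ln|\mathcal C_\kappa(b)|\ge\mathbb E\Lambda(X)$. Moreover, for $t>0$, we have $\ln|\mathcal C_\kappa(b)|\ge\Lambda(X)-t$ with probability at least $1-e^{-t}$.*

*Proof.* By the symmetry of each bias distribution, $\pi\{b:x\in\mathcal C_\kappa(b)\}=\mu(x)e^{\Lambda(x)}$ whenever $\mu(x)>0$. On the support of $\mu$, the joint law of $(X,b)$ is therefore $e^{-\Lambda(x)}\mathbf 1[x\in\mathcal C_\kappa(b)]\,\pi(db)$. Summing over $x$ first gives

$$\mathbb E\frac{e^{\Lambda(X)}}{|\mathcal C_\kappa(b)|}\le1.$$

The two statements follow from Jensen's and Markov's inequalities. $\square$

### S3.2 Arbitrary weight matrices

**Claim 3.** *For every $\nu\in(0,1]$ there is $c_1(\nu)\in(0,1)$ with the following property. If $\sigma>0$ and*

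$$\operatorname{tr}W^2\ge\nu\sigma^2n,\qquad\operatorname{tr}W^4\le\sigma^4n,$$

*then $|\mathcal C_{c_1\sigma}(b)|\ge e^{c_1n}$ for some $b$.*

*Proof.* Rescale so that $\sigma=1$, and put $Q=\operatorname{tr}W^2$ and $\Gamma=20/\sqrt\nu$. Form $\widetilde W$ by replacing the eigenvalues of $W$ outside $[-\Gamma,\Gamma]$ by zero, and then zeroing the diagonal. The squares of the removed eigenvalues sum to at most $n/\Gamma^2\le Q/400$. Since $W$ has zero diagonal,

$$\|\widetilde W\|\le2\Gamma,\qquad\|W-\widetilde W\|_F\le\sqrt Q/20,\qquad0.9\,Q\le\|\widetilde W\|_F^2\le Q.$$

Choose $\beta=\beta(\nu)>0$ so small that $\eta=4\beta\Gamma$ satisfies $\eta\le1/30$ and $\eta^3\le0.04\beta^2\nu$. Let $J=2\beta\widetilde W$, so that $\|J\|\le\eta$, and take $\mu(x)\propto e^{x^TJx/2}$. Then $X\sim\mu$ has mean zero, and Lemma 1 gives

$$\Sigma=\mathbb EXX^T\preceq(1+3\eta)I\preceq1.1I.$$

Write $J_i$ for the $i$th row of $J$ and $u_i=(JX)_i$. Given the other coordinates, $X_i$ has mean $\tanh u_i$.

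*Correlations.* For any random variable $Y$, Cauchy–Schwarz gives $\|\mathbb E[YX]\|^2\le\|\Sigma\|\,\mathbb EY^2$. For $j\ne i$ we have $\Sigma_{ij}=\mathbb E[X_j\tanh u_i]$, so

$$\sum_{j\ne i}\Sigma_{ij}^2\le\|\Sigma\|\,\mathbb Eu_i^2\le\|\Sigma\|^2\|J_i\|^2.$$

Thus $\|\Sigma-I\|_F\le2.2\beta\sqrt Q$. As $W-\widetilde W$ has zero diagonal,

$$\big|\mathbb EX^T(W-\widetilde W)X\big|\le\|W-\widetilde W\|_F\|\Sigma-I\|_F\le0.11\beta Q.\tag{7}$$

*Partition function.* The matrix $(1+3\eta)I-\Sigma$ is positive semidefinite with trace $3\eta n$. Since $J^2\preceq\eta^2I$,

$$\mathbb E\|u\|^2=\operatorname{tr}(J^2\Sigma)\ge\|J\|_F^2-3\eta^3n.$$

Lemma 1 also bounds the Hessian of $v\mapsto\ln\mathbb Ee^{v^TX}$ by $1.1I$, so this function is at most $\|v\|^2$. Taking $v=\pm J_i/\eta$ gives $\mathbb E\cosh(u_i/\eta)\le e$, and hence $\mathbb Eu_i^4\le24e\eta^4$. Using $u\tanh u\ge u^2-u^4/3$, we obtain

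$$\mathbb EX^TJX=\sum_i\mathbb E[u_i\tanh u_i]\ge\|J\|_F^2-4\eta^3n.$$

The same estimate holds with $(sJ,s\eta)$ in place of $(J,\eta)$, for $0<s\le1$. So the function $\Phi(s)=\ln\big(2^{-n}\sum_xe^{sx^TJx/2}\big)$ satisfies $\Phi'(s)\ge\frac s2\|J\|_F^2-2s^2\eta^3n$. Integrating from $\Phi(0)=0$,

$$\Phi(1)\ge\tfrac14\|J\|_F^2-\eta^3n\ge0.86\beta^2Q.\tag{8}$$

*Conclusion.* In Claim 2, take all slopes equal to $\beta$ and $\kappa=\beta\nu/20$. We have $\ln(2^n\mu(x))=\beta x^T\widetilde Wx-\Phi(1)$ and $\mathbb E\|WX\|^2\le1.1Q$. By (7), (8) and the two properties of $\ell$,

$$\begin{aligned}\mathbb E\Lambda(X)&\ge\Phi(1)+\beta\,\mathbb EX^T(W-\widetilde W)X-\tfrac{\beta^2}2\mathbb E\|WX\|^2-2\beta\kappa n\\&\ge(0.86-0.11-0.55-0.1)\beta^2Q\ \ge\ 0.1\beta^2\nu n.\end{aligned}$$

Set $c_1=\min\{\beta\nu/20,\ 0.1\beta^2\nu\}$. $\square$

## S4 Random subnetworks of expander graphs

**Definition 2.** *A* $k$-cluster *is a connected graph whose degrees all lie in $[k,k^{3/2}]$.*

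Subgraphs in this section need not be induced.

**Claim 4.** *For sufficiently large integers $k$, every nonempty graph with maximum degree at most $k^3$ and at least $25k$ edges per vertex contains a $k$-cluster.*

*Proof.* Take a nonempty subgraph with at least $25k$ edges per vertex and as few vertices as possible, say $s$. Delete edges until exactly $25ks$ remain. By (G1), orient it with out-degrees at most $50k$.

Let $B_0$ contain the vertices of in-degree at most $25k^{4/3}$. For $1\le j\le5$, let $B_j$ contain those with in-degree in $(25k^{1+j/3},25k^{1+(j+1)/3}]$. Some $B_j$ receives at least $25ks/6$ edges. With $p=k^{-j/3}$, we have $|B_j|\le ps$.

Mark vertices independently with probability $p$, and keep the edges directed from marked vertices into $B_j$. Then discard all edges entering any vertex that receives more than $50k^{4/3}+1$ kept edges.

Given that an edge is kept, the expected number of other kept edges with the same head is at most $25k^{4/3}$. By Markov's inequality, it survives with probability at least $1/2$. The expected number of surviving edges is therefore at least $25pks/12>2pks$. Their endpoints are marked or lie in $B_j$, and the expected number of such vertices is at most $2ps$.

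Some outcome thus has more than $k$ edges per vertex. Its degrees are at most $50k+50k^{4/3}+1\le k^{3/2}$. Repeatedly remove vertices of degree at most $k$, and take a component of the nonempty remainder. $\square$

**Claim 5.** *Let $G$ be $(m,\rho)$-sparse, and let $V_0$ contain each vertex independently with probability $\theta$. Put $K=\theta d$. Let $k=4h$, where $h\ge4e\rho\theta$ is an integer, and assume $K\le k^3$. Given $v\in V_0$, the probability that $v$ lies in a $k$-cluster of $G[V_0]$ with at most $m/(2d)$ vertices tends to zero as $k\to\infty$, uniformly in all other parameters.*

*Proof.* Throughout, $k$ is large. For each connected set $T\ni v$ of size $t\le m/(2d)$, let $Y_T$ consist of $T$ and its neighbors in $G$. Since $|Y_T|\le m$, (G1) lets us fix, before sampling, an orientation of $G[Y_T]$ with out-degrees at most $2\rho$. A *star* for $T$ is a vertex of $Y_T\setminus T$ together with $h$ of its out-neighbors in $Y_T\setminus T$.

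Suppose $v$ lies in a $k$-cluster $F$ of $G[V_0]$ with $s\le m/(2d)$ vertices. By (G2), $F$ has a connected dominating set $T\ni v$ of size $t\le4s\ln k/k$. In particular $V(F)\subseteq Y_T$.

Take a maximal family of vertex-disjoint stars for $T$ whose vertices lie in $F$. Let $Z$ consist of their vertices and $T$. By maximality, each vertex of $V(F)\setminus Z$ has fewer than $h$ out-neighbors in $V(F)\setminus Z$. Hence

$$ks/2\le e(F)\le hs+k^{3/2}|Z|,\qquad\text{so}\qquad|Z|\ge\frac s{4\sqrt k}\ge\frac{t\sqrt k}{16\ln k}.$$

Each star has $h+1$ vertices, so the family has at least $q=\lceil tk^{1/3}/h\rceil$ members.

Now fix $T$. The expected number of its stars contained in $V_0$ is at most

$$dt\binom{\lfloor2\rho\rfloor}h\theta^{h+1}\le Kt\,(2e\rho\theta/h)^h\le Kt\,2^{-h}.$$

Disjoint stars are sampled independently of each other and of $T$. Since $q\ge t/k$, the probability that $q$ disjoint stars are sampled is at most

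$$\frac{(Kt2^{-h})^q}{q!}\le(eKk2^{-h})^q\le2^{-hq/2}\le2^{-tk^{1/3}/2}.$$

Given $v\in V_0$, the set $T$ is sampled with probability $\theta^{t-1}$. By (G3), the probability in the claim is at most

$$\sum_{t\ge1}(eK)^{t-1}2^{-tk^{1/3}/2},$$

which tends to zero because $K\le k^3$. $\square$

## S5 Robust exponential capacity for all weights

**Theorem 1.** *For every $\nu\in(0,1]$ there is $c>0$ with the following property. Let $G$ be an $(m,\rho)$-sparse graph with $N$ vertices, maximum degree at most $d$ and adjacency matrix $A$. Suppose*

$$\max\Big\{1,\ \frac{\rho^2}d,\ \frac{\operatorname{tr}A^4}{d^2N}\Big\}\le\chi\le cd.$$

*Then for every weight matrix on $G$ satisfying (2), there are biases for which at least $2^{cN/\chi}$ states are $m/(4d^2)$-robust. Recovery takes at most $\log_2N+2$ rounds.*

*Proof.* Put $\nu'=(\nu/16)\sqrt{\nu/32}$, take $c_1=c_1(\nu')$ from Claim 3, and define

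$$\delta=(c_1/10^4)^2,\quad\theta=\delta/\chi,\quad K=\theta d,\quad h=\lceil11\sqrt{\delta K}\rceil,\quad k=4h.$$

The constant $\delta$ depends only on $\nu$, and $K\ge\delta/c$. By choosing $c$ small, we may assume that $K$ and $k$ are as large as needed, that $2K\le k^3$, and that $k\le50\sqrt{\delta K}$. Also $\rho\theta\le\theta\sqrt{\chi d}=\sqrt{\delta K}$, so $h\ge4e\rho\theta$.

Sample $V_0$ as in Claim 5. Call $v\in V_0$ *flawed* if it has more than $2K$ neighbors in $V_0$, or lies in a $k$-cluster of $G[V_0]$ with at most $m/(2d)$ vertices. By Chebyshev's inequality and Claim 5, a sampled vertex is flawed with probability at most $\nu^2/32$. Let $V'$ be the set of unflawed vertices. By Claim 4, $G[V']$ is $(m/(2d),25k)$-sparse in every outcome.

Let $n=|V'|$, let $W'$ be the restriction of $W$ to $V'$, and put $T_j=\operatorname{tr}(W')^j$. The degree of a sampled vertex in $G[V_0]$ has second moment at most $2K^2$. Removing a vertex lowers the sum of squared weights by at most twice its degree. By Cauchy–Schwarz,

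$$\mathbb ET_2\ge\theta^2\nu dN-2\theta N\sqrt{2K^2\cdot\nu^2/32}=\tfrac12\nu K\theta N.$$

The closed walks of length four in $G$ that visit two, three and four distinct vertices number at most $dN$, $2d^2N$ and $\chi d^2N$, respectively. Hence

$$\mathbb ET_4\le\theta N(K+2K^2+\delta K^2)\le4K^2\theta N.$$

Since $\mathbb En\le\theta N$, comparing expectations shows that some outcome satisfies

$$\frac{T_2}K\ge\frac\nu{16}\Big(n+\frac{T_4}{K^2}+\theta N\Big).$$

Fix this outcome. As $T_2\le2Kn$, it satisfies

$$n\ge\nu\theta N/32,\qquad T_2\ge\nu Kn/16,\qquad T_4\le32K^2n/\nu.$$

Apply Claim 3 to $W'$, with parameter $\nu'$ and $\sigma^2=K\sqrt{32/\nu}$. It gives biases on $V'$ for which at least $e^{c_1n}\ge\exp(c_1\nu\delta N/(32\chi))$ states have all margins at least

$$c_1\sqrt K=10^4\sqrt{\delta K}\ge8\cdot25k.$$

Extend these states by $-1$ outside $V'$, and give the outside neurons bias $-(d+1)$. Add $\sum_{j\notin V'}W_{ij}$ to the bias of each $i\in V'$, which cancels its input from outside. Claim 1, with parameters $(m/(2d),25k)$, gives the stated radius and recovery time. Decreasing $c$ if necessary gives the stated count. $\square$

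**Corollary 1.** *For every $\nu\in(0,1]$ there is $c>0$ such that, in each case below, every weight matrix satisfying (2) admits biases with the stated property.*

*(a) If $G$ is $(m,\rho)$-sparse with $1\le\rho\le cd$ and $m\ge2d^2$, then at least $2^{cN/\rho}$ states are $m/(4d^2)$-robust.*

*(b) Let $G$ be connected and $d$-regular, with $N\ge d^2$. Suppose its eigenvalues other than $\pm d$ lie in $[-\lambda,\lambda]$, where $\sqrt d\le\lambda\le cd$. Then at least $2^{cNd/\lambda^2}$ states are $\lambda N/(4d^3)$-robust.*

*Proof.* (a) Fix a vertex $v$, and let $a_u=(A^2)_{uv}$ and $U=\{u:a_u>4\rho\}$. The set $U$ together with the neighbors of $v$ has at most $d^2+d\le m$ vertices. By sparsity,

$$\sum_{u\in U}a_u\le2\rho(|U|+d)\le\tfrac12\sum_{u\in U}a_u+2\rho d.$$

So $\sum_{u\in U}a_u\le4\rho d$. Since $a_u\le d$ and $\sum_ua_u\le d^2$, we get $(A^4)_{vv}=\sum_ua_u^2\le8\rho d^2$. Apply Theorem 1 with $\chi=8\rho$.

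(b) The eigenvalue bound gives $2e(S)\le\lambda|S|+d|S|^2/N$, so $G$ is $(\lambda N/d,\lambda)$-sparse. Also $\operatorname{tr}A^4\le2d^4+\lambda^2dN\le3\lambda^2dN$. Apply Theorem 1 with $\chi=3\lambda^2/d$. $\square$

## S6 Self-organization of the biases

### S6.1 Learning rule

Let $G$ be $d$-regular and bipartite, with layers $L$ and $R$ and weights $\pm1$ on its edges. Put $a=\sqrt{2/\pi}$. The rule has two positive parameters, $\tau$ and $B$.

1. Give the neurons $i\in L$ independent uniform signs $X_i$.
2. For $j\in R$, set $X_j=\operatorname{sign}\sum_iW_{ij}X_i$, breaking ties by independent fair coins.
3. Imprint $X$ with $\kappa=\tau\sqrt d$, using slope $a/\sqrt d$ on $L$ and slope $B/\sqrt d$ on $R$.

**Theorem 2.** *There are absolute constants $\tau,B,d_0>0$ with the following property. Suppose that $d\ge d_0$, that $G$ is $(m,\tau\sqrt d/8)$-sparse, and that at most $N/d$ vertices lie on 4-cycles. For every choice of $\pm1$ weights, the rule produces at least $2^{0.17N}$ states that are $m/2$-robust, with probability at least $1-2e^{-c_dN}$. Here $c_d>0$ depends only on $d$.*

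*Proof.* By Claim 1 it suffices to count $\mathcal C_\kappa(b)$. The law of $X$ satisfies $\mu(x)\le2^{-N/2}$, so

$$\Lambda(X)\ge\Lambda':=\sum_i\ell\big(\beta_i(X_i(WX)_i-\kappa)\big)-\tfrac N2\ln2.$$

Let $S_d$ be a sum of $d$ independent uniform signs. For $j\in R$, the variable $X_j(WX)_j$ is distributed as $|S_d|$. By symmetry, each of its $d$ summands $W_{ij}X_iX_j$ has mean $\mathbb E|S_d|/d$.

Let $i\in L$ lie on no 4-cycle. Its neighbors share no other input, so given $X_i$ the signs $W_{ij}X_iX_j$ are independent. By symmetry under a global flip, their conditional laws do not depend on $X_i$. Thus $X_i(WX)_i$ is a sum of $d$ independent signs with total mean $\mathbb E|S_d|=(a+o(1))\sqrt d$. None of these distributions depends on $W$.

Vertices on 4-cycles contribute $O(N/\sqrt d)$ to $\Lambda'$. For the others we use the central limit theorem; expectations converge because $\ell$ is Lipschitz and the normalized second moments are bounded. With $g$ a standard Gaussian, uniformly in $G$ and $W$ as $d\to\infty$,

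$$\frac{\mathbb E\Lambda'}N\longrightarrow\frac12\Big[\mathbb E\,\ell\big(a(a+g-\tau)\big)+\mathbb E\,\ell\big(B(|g|-\tau)\big)-\ln2\Big].$$

Choosing $B$ large and then $\tau$ small brings the bracket arbitrarily close to $\mathcal I=\mathbb E\,\ell(a(a+g))$.

By Bayes' rule, $\mathcal I$ is the mutual information between a uniform sign $\xi$ and $a\xi+g$. Let $f$ be the density of $a\xi+g$, and let $\varphi$ be the centered Gaussian density with the same variance $v=1+a^2$. Put $w=2-1/v$. Jensen's inequality and a Gaussian integral give

$$\begin{aligned}\mathcal I=\tfrac12\ln v-\int f\ln\frac f\varphi&\ge\tfrac12\ln v-\ln\int\frac{f^2}\varphi\\&=\tfrac12\ln w+a^2-\ln\frac{1+e^{2a^2/w}}2=0.2410\ldots\end{aligned}$$

We can therefore fix $B$, $\tau$ and $d_0$ so that $\mathbb E\Lambda'\ge0.119N$.

The variable $\Lambda'$ is a function of $N$ independent bits, namely the signs on $L$ and the coins on $R$. Each bit changes it by at most a constant depending on $d$. The bounded differences inequality gives $\Lambda'\ge0.1185N$ except with probability $e^{-c_dN}$. Claim 2 with $t=0.0005N$ now gives $\ln|\mathcal C_\kappa(b)|\ge0.118N>0.17N\ln2$ with the stated probability, after decreasing $c_d$. $\square$

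### S6.2 Random bipartite graphs

The next claim is a routine first-moment estimate.

**Claim 6.** *Fix $d$, $\rho\ge2$ and $\gamma\in(0,1)$, and put $\psi(u)=(e/u)\big(edu/(2\rho)\big)^\rho$. Suppose $\psi(\gamma)\le1/2$. With probability tending to 1 as $N\to\infty$, a uniformly random $d$-regular bipartite graph is $(\gamma N,\rho)$-sparse and has at most $N/d$ vertices on 4-cycles.*

*Proof.* It suffices to use the configuration model, which for fixed $d$ is simple with probability bounded away from zero. Its expected number of 4-cycles is bounded, which gives the second property.

Consider a set with $s_1$ left and $s_2$ right vertices, where $s=s_1+s_2\le\gamma N$. It spans at least $q=\lceil\rho s\rceil$ edges with probability at most

$$\binom{ds_1}q\Big(\frac{2s_2}N\Big)^q\le\Big(\frac{eds}{2\rho N}\Big)^{\rho s},$$

where we used that $\psi(\gamma)\le1/2$ makes the last base less than 1. There are at most $(eN/s)^s$ sets of size $s$, and $\psi(u)\le u/(2\gamma)$ for $u\le\gamma$. The failure probability is at most $\sum_{1\le s\le\gamma N}(s/(2\gamma N))^s$, which tends to zero. $\square$

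**Corollary 2.** *For each sufficiently large fixed $d$, almost every $d$-regular bipartite graph satisfies the conclusion of Theorem 2, for all $\pm1$ weights, with radius $\tau N/(16e\sqrt d)$.*

*Proof.* In Claim 6, take $\rho=\tau\sqrt d/8$ and $\gamma=\rho/(ed)$. Then $\psi(\gamma)=(e^2d/\rho)2^{-\rho}$, which tends to zero as $d\to\infty$. $\square$

## S7 Upper bounds

**Lemma 2** (a special case of [19]). *For fixed $d\ge3$, with probability tending to 1, all eigenvalues of a random $d$-regular bipartite graph other than the largest and smallest have absolute value at most $2\sqrt d$.*

**Theorem 3.** *Let $r\ge1$ be an integer.*

*(a) If a network has $2^{\alpha N}$ states that are $r$-robust, its graph has an induced subgraph $H$ on at least $\alpha N/2$ vertices in which every set $S$ with $|S|\le r$ has at least $\alpha|S|/2$ neighbors in $H\setminus S$.*

*(b) For every integer $t\ge1$, there are arbitrarily large graphs of fixed degree satisfying both cases of Corollary 1, with $m=\Omega(N)$ and $\rho=\lambda^2/d=4t$, on which unit weights allow at most $(t+1)^{N/t}$ robust states for any biases.*

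*(c) Let $G$ be $d$-regular and bipartite, and let $\lambda$ be the second singular value of its biadjacency matrix. Give every edge weight $+1$. If $r>5\lambda N/d$, then for any biases at most $(N/2+1)^2$ states are $r$-robust.*

*Proof.* (a) While the current graph contains a set $S$ violating the expansion condition, remove $S$ and its current outside neighbors. Place those neighbors in a set $Z$. Let $H$ be the graph that remains. Then $|Z|\le\alpha N/2$, and in $G$ all outside neighbors of each removed set $S$ lie in $Z$.

An $r$-robust state has strictly lower energy than any other state within distance $r$. Indeed, sequential updates lead to it, and the last flip strictly lowers the energy. Its values on each removed $S$ are therefore the unique energy minimizer given its values on $Z$. So the state is determined by its values on $Z$ and $H$, and $\alpha N\le|Z|+|V(H)|$.

(b) Fix a large degree $D$. By Claim 6 with $\gamma=1/(3D^2)$, and Lemma 2, there are arbitrarily large connected $D$-regular bipartite graphs on $n$ vertices that are $(\gamma n,2)$-sparse and have nontrivial eigenvalues in $[-2\sqrt D,2\sqrt D]$. Replace each vertex by $t$ copies and each edge by a complete bipartite graph.

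The new graph has $N=tn$ and $d=tD$, and we may take $\lambda=2t\sqrt D$. Applying (G1) to the projection of a small set shows that it is $(\gamma n,4t)$-sparse. For large $D$ and $n$, both cases of Corollary 1 apply.

With unit weights, all copies of a vertex receive the same synaptic input. In a state with positive margins, the active copies are those with the largest biases. The state is thus determined by the number of active copies of each vertex, giving at most $(t+1)^n$ possibilities.

(c) If there are more than $(N/2+1)^2$ such states, two of them, $x\ne y$, have the same number of active neurons in each layer. Put $z=(x-y)/2$. It has $p$ entries of each sign in $L$ and $q$ of each sign in $R$. By symmetry, assume $p\ge q$.

Starting from $(x_L,y_R)$ and updating $L$ first leads to $y$. Since $x$ is $r$-robust, this forces $2q>r$.

For $z_i\ne0$, we have $M_i(x)+M_i(y)=2z_i(Wz)_i$. The vector $z$ sums to zero on each layer, so

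$$\sum_{i:z_i\ne0}M_i(x)\le2z^TWz\le4\lambda\sqrt{2p\cdot2q}\le8\lambda p.\tag{9}$$

Let $S$ contain the $p$ neurons of $L$ with $z_i=1$ and any $\lceil r/2\rceil\le q$ neurons of $R$ with $z_i=1$. All of them have $x_i=1$.

Flip $S\cap R$ in $x$, and then update the neurons of $L$ one at a time. This minimizes the energy over $L$, so the resulting energy is at most $E(x^S)$. Further sequential updates reach $x$, because only $\lceil r/2\rceil\le r$ neurons were flipped initially. Hence $E(x)\le E(x^S)$, and (5) and (9) give $e(S)\le4\lambda p$.

On the other hand, the expander mixing lemma gives

$$e(S)\ge\frac{2d}Np\lceil r/2\rceil-\lambda\sqrt{p\lceil r/2\rceil}\ge\frac{dpr}N-\lambda p.$$

Thus $r\le5\lambda N/d$, a contradiction. $\square$

By Lemma 2, part (c) applies to almost every regular bipartite graph once $r>10N/\sqrt d$. The radius in Corollary 2 is therefore optimal up to an absolute constant.

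## References

[1] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[2] R. Chaudhuri and I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.

[3] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[4] C. Hillar and N. Tran. Robust exponential memory in Hopfield networks. *J. Math. Neurosci.*, 2018.

[5] I. Fiete, D. Schwab and N. Tran. A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029.

[6] A. Lucas and D. Krotov. Sample-efficient learning with Dense Associative Memories. arXiv:2610.27384.

[7] M. Shafiei Kafraj, D. Krotov and P. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.

[8] Y. Dandi, D. Gamarnik and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.

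[9] D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.*, 2024.

[10] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[11] D. Burshtein and G. Miller. Expander graph arguments for message-passing algorithms. *IEEE Trans. Inf. Theory*, 2001.

[12] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[13] D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.

[14] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022. arXiv:2007.08200.

[15] P. Erdős and M. Simonovits. Some extremal problems in graph theory. In *Combinatorial Theory and its Applications*, 1970.

[16] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

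[17] S. Bravyi, D. Poulin and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.*, 2010.

[18] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[19] G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.*, 2022.
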